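# In High Dimension Almost No Sign Pattern Has a Support-Independent Universal Dual Feasible Basis for Given Marginals and Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of an expectation over the $d$-variate discrete distributions with given univariate marginals and covariances. For $d=2,3$, Hou and Prékopa tabulated bases that are dual feasible for every objective function whose mixed third-order divided differences have prescribed signs, whatever the support points are. We show that in high dimension such tables can cover only a vanishing fraction of the $2^{(1/6+o(1))d^3}$ sign patterns. At most $2^{O(d^{7/3}\log^{2/3}d)}$ patterns have a basis of this kind, even if the support sizes may be chosen to suit the pattern. At least $2^{(1/2-o(1))d^2\log d}$ patterns do have one. Nothing is assumed about the shape of the basis. For supports contained in $\{0,\ldots,d-1\}$, the upper bound holds under a weaker requirement: that for a single strictly feasible choice of marginals and covariances, one distribution is optimal for all objective functions with the given signs.

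**Keywords:** Distributions with given marginals, covariance constraints, dual feasible bases, higher-order convexity, entropy method.

## 1 Introduction

In this paper we study the multidimensional transportation problem with covariance constraints. We ask when the signs of the divided differences of the objective function are enough to specify a dual feasible basis.

Without covariance constraints, the model result is that of Hoffman (1963), extended to all dimensions by Bein et al. (1995): one greedy solution is optimal for all Monge arrays. Hou and Prékopa (2005) expressed this in terms of dual feasible bases and then added the covariances. The Monge property is then replaced by sign conditions on the mixed divided differences of total order three. Their Table 3.1 gives a dual feasible basis for every sign pattern in dimension two, and their Tables 5.1–5.8 treat a variety of patterns in dimension three. The cells of these bases depend neither on the values of the objective function nor on the spacing of the support points.

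Dual feasible bases for related moment problems, including problems in arbitrary dimension, were constructed under particular sign conditions by Prékopa (1998), Mádi-Nagy and Prékopa (2004, 2011) and Mádi-Nagy (2009). The extremes of a single third-order moment were studied by Bernard et al. (2023) for given marginals, and by Gvozdev and Kolesnikov (2026) under pairwise independence. For marginals alone there are classical obstructions to simultaneous extremality, such as the restrictions on pairwise countermonotonicity (see Puccetti and Wang 2015). We know of no earlier result that limits the extension of the Hou–Prékopa tables.

Our results are as follows. First, on grids contained in $\{0,\ldots,d-1\}^d$, and on any real grid with $o(\sqrt{d/\log d})$ points per coordinate, almost no sign pattern has a common optimal solution for any strictly feasible right-hand side. Secondly, on the integer grids just mentioned, this failure already occurs among objective functions of three variables. Thirdly, for bases that do not depend on the support points, the conclusion holds without any restriction on the support sizes. In the other direction, we construct many patterns that do have such bases, and we give an explicit nonbasic dual feasible solution for every pattern.

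Let $d\ge3$ and $[d]=\{1,\ldots,d\}$. A *grid* is a product $Y=Y_1\times\cdots\times Y_d$ of finite sets $Y_i\subset\mathbb R$ with $n_i=|Y_i|\ge2$. The problem is

$$
\begin{array}{ll}
\min & \sum_{y\in Y}c(y)x(y)\\[2pt]
\text{subject to} & \sum_{y:\,y_i=s}x(y)=a_i(s),\qquad s\in Y_i,\ i\in[d],\\[2pt]
& \sum_{y\in Y}y_iy_j\,x(y)=q_{ij},\qquad 1\le i<j\le d,\\[2pt]
& x\ge0 .
\end{array}\tag{1}
$$

We write the equality constraints as $Ax=b$ and do not normalize the total mass. Maximization is covered by changing the sign of $c$. The vector $b$ is *strictly feasible* if $b=Ax$ for some $x$ with all components positive. Logarithms are to base 2.

Two natural approaches to a nonexistence theorem fail. With marginals alone, a common optimal solution projects to a common optimal solution in fewer variables, so a small obstruction persists in all higher dimensions. With covariances this projection property is false (Example 6.1). A direct count also fails. On $\{0,1\}^d$ there are $2^{(1/2+o(1))d^3}$ sets of the size of a basis, which is more than the number of patterns, and a basis can in fact accommodate $\Theta(d^3)$ arbitrary signs (Example 6.2). We show that a basis which respects *all* the signs has a much shorter description.

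The rest of Section 1 contains definitions and tools. Section 2 proves the main counting theorem, Section 3 treats objective functions of few variables, and Section 4 treats support-independent bases. The constructions are in Section 5, and an application and the examples are in Section 6.

### 1.1 Divided Differences and Sign Patterns

Divided differences of order $\alpha=(\alpha_1,\ldots,\alpha_d)$ are taken variable by variable, on $\alpha_i+1$ distinct points of $Y_i$. We use the orders $\alpha\in\{0,1,2\}^d$ with $\sum\alpha_i=3$. There are $d(d-1)$ orders of type $(2,1)$ and $\binom d3$ of type $(1,1,1)$. We identify the latter with the triples $S\subseteq[d]$ and write $y^S=\prod_{i\in S}y_i$.

A *sign pattern* $\sigma$ assigns $\sigma_\alpha\in\{-1,+1\}$ to each of these orders. Thus there are $2^{\binom d3+d(d-1)}$ patterns. Let $K_\sigma$ be the cone of functions $c$ on $Y$ such that, for every $\alpha$, all $\alpha$-order divided differences of $\sigma_\alpha c$ are nonnegative. The condition for $\alpha$ is void if $\alpha_i\ge n_i$ for some $i$.

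For $U\subseteq[d]$, let $K_\sigma(U)$ consist of the members of $K_\sigma$ that depend only on $y_U=(y_i)_{i\in U}$. This cone depends only on the signs of the orders supported in $U$.

**Lemma 1.1.** *The cone $K_\sigma(U)$ has nonempty interior in the space of functions of $y_U$. In particular, it spans that space.*

*Proof.* Let $g=\sum\sigma_\alpha y^\alpha$, summed over the orders supported in $U$. For each such $\alpha$, every $\alpha$-order divided difference of $g$ equals $\sigma_\alpha$. Hence all functions of $y_U$ close to $g$ belong to $K_\sigma(U)$. □

### 1.2 Universal Bases and Solvable Patterns

The row space $V$ of $A$ consists of the functions

$$p(y)=\sum_iu_i(y_i)+\sum_{i<j}\lambda_{ij}y_iy_j ,$$

and its dimension is

$$N=1+\sum_i(n_i-1)+\binom d2 .$$

All the divided differences above vanish on $V$, so $K_\sigma+V=K_\sigma$.

A *basis* is a set $B\subseteq Y$ of $N$ points on which no nonzero $p\in V$ vanishes identically. It is *dual feasible* for $c$ if the unique $p\in V$ that equals $c$ on $B$ satisfies $p\le c$ on $Y$. We use three notions.

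* A basis is *universal* for $\sigma$ if it is dual feasible for every $c\in K_\sigma$.
* A set of cells $B\subseteq[n_1]\times\cdots\times[n_d]$ is a *tabular basis* for $\sigma$ if it gives a universal basis for every choice of support points $t_i(1)<\cdots<t_i(n_i)$, $i\in[d]$. This is the kind of basis listed by Hou and Prékopa. Decreasing supports are covered by reversing the indices.
* The pattern $\sigma$ is *solvable on $Y$* if, for at least one strictly feasible $b$, some feasible $x$ is optimal in (1) for every $c\in K_\sigma$.

A pattern with a universal basis $B$ is solvable. Indeed, the indicator vector $\mathbf 1_B$ is optimal for $b=A\mathbf 1_B$ and every $c\in K_\sigma$. To see that $b$ is strictly feasible, choose $z$ supported on $B$ with $Az=A\mathbf 1_Y$. Then $\mathbf 1_B+\varepsilon(\mathbf 1_Y-z)$ is feasible and positive for small $\varepsilon>0$.

### 1.3 Three Known Results

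We write $H$ for Shannon entropy. We use the chain rule and the fact that conditioning does not increase entropy, together with the following results.

**Theorem 1.1.** *(See Cover and Thomas 2006, Chapter 11.) The number of words of length $k$ with prescribed letter counts $k_1,\ldots,k_s$ is at most $2^{kH(k_1/k,\ldots,k_s/k)}$.*

**Theorem 1.2.** *(Alon 1999.) Let $D(h_1,\ldots,h_s)$ be a real polynomial of degree $e_1+\cdots+e_s$ in which $h_1^{e_1}\cdots h_s^{e_s}$ has a nonzero coefficient. Then $D(h)\ne0$ for some $h$ with $h_v\in\{0,\ldots,e_v\}$ for all $v$.*

**Theorem 1.3.** *(McDiarmid 1989.) Let $F$ be a function of $s$ independent random variables that changes by at most $\rho$ when one variable is changed. Then $P(F\ge EF+\delta)\le\exp(-2\delta^2/(s\rho^2))$ for $\delta>0$.*

## 2 The Number of Solvable Patterns

We call a set $B\subseteq Y$ *tight* for $c$ if there is $p\in V$ with $p\le c$ on $Y$ and $p=c$ on $B$. We call $B$ *full* if zero is the only nonnegative member of $V$ that vanishes on $B$. Every basis is full, and a basis is tight for $c$ exactly when it is dual feasible for $c$.

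Put $b(B)=A\mathbf 1_B$. The projection of $B$ to the coordinates in $U$, counted with multiplicities, is denoted by $B_U$.

**Lemma 2.1.** *Let $b$ be strictly feasible, and suppose that one feasible solution is optimal for all $c$ in a family $\mathcal C$. Then there is a full set $B$, with $1\le|B|\le N$, that is tight for all $c\in\mathcal C$.*

*Proof.* The common optimal solutions form a nonempty intersection of faces of the feasible polytope, so they include a vertex $x$. Its support $B$ is nonempty and has at most $N$ points. By complementary slackness, $B$ is tight for each $c\in\mathcal C$.

Let $x^+$ be feasible and positive. If $p\in V$ is nonnegative and vanishes on $B$, then $p^Tx^+=p^Tx=0$, and so $p=0$. □

Tightness does not involve the weights $x(y)$. We may therefore replace the original right-hand side by $b(B)$, for which there are few possibilities. The next lemma adapts the argument by which Chow (1961) identified a threshold function from the number and the sum of its true points.

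For two sets $B,B'$, let $V(B,B')$ be the linear space of functions on $Y$ that coincide on $B\cup B'$ with a member of $V$.

**Lemma 2.2.** *Suppose that $b(B)=b(B')$.*

*(a) Every $f\in V(B,B')$ satisfies $\sum_Bf=\sum_{B'}f$.*

*(b) If both sets are tight for $c$, then $c\in V(B,B')$.*

*(c) If both sets are tight for all $c\in K_\sigma(U)$, then $V(B,B')$ contains every function of $y_U$, and $B_U=B'_U$.*

*Proof.* The assumption says that $\sum_Bp=\sum_{B'}p$ for every $p\in V$. This gives (a).

For (b), take $p\in V$ with $p\le c$ and $p=c$ on $B$. Then

$$\sum_Bc=\sum_Bp=\sum_{B'}p\le\sum_{B'}c .$$

Interchanging the two sets gives the opposite inequality. Thus equality holds, and $p=c$ on $B'$ as well.

The first assertion of (c) follows from (b) and Lemma 1.1. The second follows by applying (a) to the indicator function of each value of $y_U$. □

The next lemma shows that the signs can be recovered from $b(B)$ and the three-dimensional projections of $B$.

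**Lemma 2.3.** *Let $B,B'$ be full, with $b(B)=b(B')$ and $B_S=B'_S$ for a triple $S$. If $B$ is tight for $\eta y^S$ and $B'$ is tight for $\eta'y^S$, where $\eta,\eta'\in\{-1,+1\}$, then $\eta=\eta'$.*

*Proof.* Suppose that $\eta=1$ and $\eta'=-1$. There are $p,p'\in V$ with $p\le y^S\le p'$, such that $p=y^S$ on $B$ and $p'=y^S$ on $B'$. Hence

$$\sum_B(p'-p)=\sum_{B'}p'-\sum_Bp=\sum_{B'}y^S-\sum_By^S=0 .$$

The nonnegative function $p'-p$ therefore vanishes on $B$, and by fullness it is zero. It follows that $y^S\in V$. This is impossible, because the $S$-order divided differences of $y^S$ equal 1. □

It remains to show that a small set is nearly determined by a few of its projections. In the next two lemmas $Z$ is a uniformly distributed point of a nonempty set $B\subseteq Y$.

**Lemma 2.4.** *Let $J,W\subseteq[d]$ be disjoint. Consider the sets $B'$ that have the same projections as $B$ on $J$ and on $J\cup\{w\}$ for every $w\in W$. The number of different projections $B'_{J\cup W}$ among them is at most*

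$$2^{\,|B|\sum_{w\in W}H(Z_w\mid Z_J)} .$$

*Proof.* Fix a listing of the multiset $B_J$ as the rows of a table. Each $B'_{J\cup W}$ is obtained by adding one column to this table for each $w\in W$.

Consider the $k_z$ rows equal to a given $z$. In these rows, the number of occurrences of each value in column $w$ is prescribed by $B_{J\cup\{w\}}$. By Theorem 1.1, this part of the column can be filled in at most $2^{k_zH(Z_w\mid Z_J=z)}$ ways. Multiply over all $z$ and $w$. □

**Lemma 2.5.** *If $|B|\le N$ and $\mu>0$, then there is $J\subseteq[d]$ with $|J|\le\mu$ such that $H(Z_w\mid Z_J)\le(\log N)/\mu$ for all $w$.*

*Proof.* Start with $J=\emptyset$, and add a violating $w$ as long as one exists. Each step increases $H(Z_J)$ by more than $(\log N)/\mu$, while $H(Z_J)\le\log N$ throughout. □

Lemma 2.5 is a form of the conditioning argument used in correlation rounding; see Raghavendra and Tan (2012).

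Let $\beta(Y)$ be the number of different vectors $b(B)$ with $B\subseteq Y$ and $|B|\le N$.

**Theorem 2.1.** *On any grid $Y$, the number of solvable sign patterns is at most*

$$\beta(Y)\;2^{\,d^2+\frac32d\,(N\log N)^{2/3}} .\tag{2}$$

*Proof.* Put $\mu=(N\log N)^{1/3}$. For each solvable $\sigma$, choose a set $B=B(\sigma)$ by Lemma 2.1 with $\mathcal C=K_\sigma$, and then choose $J$ by Lemma 2.5. The *code* of $\sigma$ consists of

1. the vector $b(B)$;
2. the set $J$ and all signs of type $(2,1)$;
3. the signs $\sigma_S$ of the triples with $|S\cap J|\ge2$.

There are at most $2^{d+d(d-1)}=2^{d^2}$ choices in item 2, and item 3 contains at most $d\mu^2/2$ signs. So the number of codes is at most $\beta(Y)\,2^{d^2+d\mu^2/2}$.

Suppose that $\sigma$ and $\sigma'$ have the same code. For every $w\in[d]$, the code contains the signs of all orders supported in $J\cup\{w\}$. Hence $K_\sigma(J\cup\{w\})=K_{\sigma'}(J\cup\{w\})$. By Lemma 2.2(c), the sets $B(\sigma)$ and $B(\sigma')$ have the same projection on each $J\cup\{w\}$. Lemma 2.4, with $W=[d]\setminus J$, now shows that the number of sets $B(\sigma)$ belonging to one code is at most

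$$2^{\,dN(\log N)/\mu}=2^{\,d\mu^2}.$$

Finally, the code and the set $B(\sigma)$ together determine $\sigma$. The signs of type $(2,1)$ are in the code, and the others are determined by Lemma 2.3. Multiplying the two counts gives (2). □

**Corollary 2.1.** *The following hold as $d\to\infty$.*

*(a) The number of patterns that are solvable on at least one grid $Y\subseteq\{0,\ldots,d-1\}^d$ is at most $2^{O(d^{7/3}\log^{2/3}d)}$.*

*(b) Let $Y$ be any given real grid with $n=\max n_i=o(\sqrt{d/\log d})$. Then at most $2^{o(d^3)}$ patterns are solvable on $Y$.*

*Proof.* (a) Here $N\le\frac32d^2$. The vector $b(B)$ is determined by its entries in $N$ linearly independent rows of $A$, and each entry is an integer between $0$ and $N(d-1)^2$. Thus $\log\beta(Y)=O(d^2\log d)$. There are at most $2^{d^2}$ such grids, and we sum (2) over them.

(b) Again $N=O(d^2)$. The two-dimensional projections of $B$ determine $b(B)$, so $\log\beta(Y)\le n^2\binom d2\log(N+1)=o(d^3)$. □

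For $Y=\{0,1\}^d$ we have $\beta(Y)\le(N+1)^N$. When $d=400$, we get $N=80201$, and the logarithm of (2) is less than $8.7\cdot10^6$. The logarithm of the number of patterns exceeds $10.7\cdot10^6$.

For Monge arrays with given marginals, the optimum value is a linear function of the array. This property is lost whenever a pattern is not solvable.

**Corollary 2.2.** *If $\sigma$ is not solvable on $Y$, then for no strictly feasible $b$ does the optimum value of (1) coincide on $K_\sigma$ with a linear function of $c$.*

*Proof.* Suppose that it coincides with a linear function $\ell$. Let $x$ be optimal for an interior point $c_0$ of $K_\sigma$. The linear function $c\mapsto c^Tx-\ell(c)$ is nonnegative on $K_\sigma$ and vanishes at $c_0$, so it is identically zero. Thus $x$ is optimal for all $c\in K_\sigma$, a contradiction. □

## 3 Objective Functions of Few Variables

One might hope to recover common optimal solutions by asking for optimality on a small part of $K_\sigma$ only. We first consider the functions of three variables.

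**Theorem 3.1.** *Consider the patterns $\sigma$ for which, for some strictly feasible $b$, one solution is optimal for all members of $K_\sigma$ that depend on at most three variables. Their number is at most*

$$\beta(Y)\;2^{\,d^2+\sqrt{2d^3N\log N}} .$$

*For $Y\subseteq\{0,\ldots,d-1\}^d$ this is $2^{O(d^{5/2}\log^{1/2}d)}$.*

*Proof.* Put $\mu=\sqrt{2N(\log N)/d}$. Choose $B$ by Lemma 2.1 for this smaller family of objective functions, and $J$ by Lemma 2.5. Define the code as before, except that item 3 now contains the signs of all triples that meet $J$. There are at most $\mu d^2/2$ of them.

Let $B,B'$ belong to the same code. By Lemma 2.2(c), the space $V(B,B')$ contains every function of $y_S$ whenever the triple $S$ meets $J$.

Let $j\in J$, and let $\varphi$ be a function of $y_j$. Every $p\in V$ is a sum of functions of at most two variables, so $\varphi p$ is a sum of functions of triples containing $j$. Hence $\varphi p\in V(B,B')$. It follows that $V(B,B')$ is closed under multiplication by $\varphi$.

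For each $w$, the space $V(B,B')$ contains the functions of $y_w$. By repeated multiplication it contains the indicator function of every value of $y_{J\cup\{w\}}$. Lemma 2.2(a) gives $B_{J\cup\{w\}}=B'_{J\cup\{w\}}$.

By Lemma 2.4, at most $2^{dN(\log N)/\mu}$ sets belong to one code. Since $\sigma_Sy^S\in K_\sigma(S)$, Lemma 2.3 again shows that the code and the set determine $\sigma$. To finish, note that $\mu d^2/2+dN(\log N)/\mu=\sqrt{2d^3N\log N}$. □

The failure is also not confined to a few groups of variables. Given a basis $B$ and a pattern $\sigma$, call $U\subseteq[d]$ *good* if $B$ is dual feasible for all $c\in K_\sigma(U)$. Subsets of good sets are good.

**Theorem 3.2.** *Fix $0<\varepsilon<1$. Let $Y\subseteq\{0,\ldots,d-1\}^d$, and let $M=M(d)\le d$ be an integer with $M/\log d\to\infty$. There is $\kappa=\kappa(\varepsilon)>0$ such that the following holds for all large $d$. For all but a fraction $2^{-\kappa d^3}$ of the patterns, every basis has fewer than $\varepsilon\binom dM$ good sets of size $M$.*

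*Proof.* The proportion of good sets does not increase with their size, so we may assume that $M\le\log^2d$. Fix $t\ge3$ with $2^{-\binom t3}\le\varepsilon/6$, and put $m=M-t$. Consider a pair $(B,\sigma)$ with at least $\varepsilon\binom dM$ good $M$-sets, and let $Z$ be uniform on $B$.

First we choose $J$. For an $m$-set $J$, let $\gamma(J)$ be the proportion of $t$-sets $T\subseteq[d]\setminus J$ such that $J\cup T$ is good, and let

$$h(J)=\sum_{w\notin J}H(Z_w\mid Z_J).$$

For a uniformly random $J$ we have $E\gamma\ge\varepsilon$, and therefore $P(\gamma\ge\varepsilon/2)\ge\varepsilon/2$.

Now apply the chain rule to $H(Z)=\log N$, with the coordinates in random order. The expected terms are nonincreasing, so the $(m+1)$st is at most $(\log N)/m$. Hence $Eh\le d(\log N)/m$. By Markov's inequality there is a set $J$ with

$$\gamma(J)\ge\frac\varepsilon2,\qquad h(J)\le\frac{4d\log N}{\varepsilon m}.\tag{3}$$

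Let $W$ be the set of those $w\notin J$ for which $J\cup\{w\}$ is good.

Secondly we count the possible data $(b(B),W,B_W)$. Take the code from the proof of Theorem 2.1 and add $W$ to it. There are $2^{O(d^2\log d)}$ such codes. By Lemma 2.2(c), the code determines $B_{J\cup\{w\}}$ for every $w\in W$. By Lemma 2.4 and (3), it leaves at most $2^{4Nd(\log N)/(\varepsilon m)}=2^{o(d^3)}$ possibilities for $B_W$. So the data take $2^{o(d^3)}$ values in all.

Thirdly we associate with each value of the data a vector $\tau$ of signs on the triples. If $S\subseteq W$ and some basis with these data is tight for $\eta y^S$, where $\eta=\pm1$, put $\tau_S=\eta$. This is unambiguous by Lemma 2.3. In all other cases put $\tau_S=1$. We obtain a family $\mathcal T$ of $2^{o(d^3)}$ sign vectors that does not depend on $\sigma$.

If $J\cup T$ is good, then $T\subseteq W$, and $\tau_S=\sigma_S$ for every triple $S\subseteq T$. Let $F(\sigma,\tau)$ be the proportion of $t$-subsets of $[d]$ on all of whose triples $\sigma$ and $\tau$ agree. Since $m=o(d)$, it follows from (3) that, for large $d$, some $\tau\in\mathcal T$ has $F(\sigma,\tau)\ge\varepsilon/3$.

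For fixed $\tau$ and uniformly random $\sigma$, we have $EF\le\varepsilon/6$. Changing one sign changes $F$ by at most $\binom t3/\binom d3$. Theorem 1.3 gives

$$P\Big(F\ge\frac\varepsilon3\Big)\le\exp\left(-\frac{\varepsilon^2\binom d3}{18\binom t3^2}\right).$$

Summing over $\tau\in\mathcal T$ completes the proof. □

## 4 Bases That Do Not Depend on the Supports

The bound (2) is of no use when the supports are very large. For tabular bases we remove this restriction by letting most of the support points merge.

**Lemma 4.1.** *Extend $c\in K_\sigma$ from $Y$ to its convex hull by piecewise linear interpolation in each variable. The extension is continuous, and its restriction to any grid in the convex hull has the sign pattern $\sigma$.*

*Proof.* Continuity is clear. Deleting support points preserves the sign conditions, so it is enough to consider the insertion of one point into one set $Y_i$.

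Fix $\alpha$, and take the divided differences of $\sigma_\alpha c$ in the other variables at fixed nodes. The resulting function of $y_i$ is nonnegative, nondecreasing or convex, according as $\alpha_i$ is $0$, $1$ or $2$. Linear interpolation preserves each of these properties. □

**Theorem 4.1.** *If $\sigma$ has a tabular basis for some sizes $n_1,\ldots,n_d\ge2$, then it has a universal basis on some grid $Y\subseteq\{0,\ldots,d-1\}^d$.*

*Proof.* Let $B\subseteq I=[n_1]\times\cdots\times[n_d]$ be tabular. Put $t_i(1)=0$, and regard the gaps $h_{is}=t_i(s+1)-t_i(s)$ as variables. Consider the following functions of $k\in I$:

$$1,\qquad \mathbf 1[k_i=s]\quad(i\in[d],\ 2\le s\le n_i),\qquad t_i(k_i)\,t_j(k_j)\quad(i<j).\tag{4}$$

For positive gaps they form a basis of the row space. Let $D(h)$ be the determinant of their values on $B$. It is a nonzero polynomial. For each $i$, exactly $d-1$ rows involve $t_i$, so $D$ is homogeneous of degree $d-1$ in the variables $(h_{is})_s$.

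First we choose the grid. Apply Theorem 1.2 to any monomial of $D$. We obtain nonnegative integers $h^*_{is}$ with

$$D(h^*)\ne0,\qquad \sum_sh^*_{is}\le d-1\quad\text{for all } i.$$

The corresponding maps $t_i^*$ are nondecreasing, with ranges $Y_i\subseteq\{0,\ldots,d-1\}$. Each $Y_i$ has at least two points, since otherwise a row of the determinant would vanish. Let $Y$ be their product, and put $B^*=t^*(B)\subseteq Y$. From now on $V$ and $K_\sigma$ refer to $Y$.

If $p\in V$ vanishes on $B^*$, then $p\circ t^*$ is a combination of the functions (4) that vanishes on $B$. Since $D(h^*)\ne0$, we get $p=0$. Hence $B^*$ contains a basis. It remains to prove that $B^*$ is tight for every $c\in K_\sigma$.

Extend $c$ as in Lemma 4.1. Choose strictly increasing maps $t_i^1$ with $t_i^1(1)=0$ and $t_i^1(n_i)=\max Y_i$, and put $t^\varepsilon=(1-\varepsilon)t^*+\varepsilon t^1$ for $0<\varepsilon\le1$. These supports are strictly increasing, and their grid lies in the convex hull of $Y$.

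Since $B$ is tabular, some combination of the functions (4), formed with $t^\varepsilon$, is at most $c\circ t^\varepsilon$ on $I$ and equals it on $B$. Its coefficients converge as $\varepsilon\to0$, because $D(h^*)\neq0$. In the limit we obtain

$$\sum_iu_i(k_i)+\sum_{i<j}\lambda_{ij}\,t^*_i(k_i)\,t^*_j(k_j)\le c(t^*(k)),\qquad k\in I,\tag{5}$$

with equality on $B$.

Suppose that $t_i^*(s)=t_i^*(s')$. There is $k\in B$ with $k_i=s$, because the indicator of $k_i=s$ cannot vanish on a basis. Replacing $k_i$ by $s'$ changes only the term $u_i$ in (5), so $u_i(s')\le u_i(s)$. By symmetry $u_i(s')=u_i(s)$.

Thus the left-hand side of (5) is $p\circ t^*$ for some $p\in V$. This $p$ satisfies $p\le c$ on $Y$, with equality on $B^*$. □

Combining Theorem 4.1 with Corollary 2.1(a), we obtain the result in the title.

**Corollary 4.1.** *The number of sign patterns that have a tabular basis for at least one choice of sizes $n_1,\ldots,n_d\ge2$ is at most $2^{O(d^{7/3}\log^{2/3}d)}$.*

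## 5 Constructions

The *corners* of $Y$ are the points all of whose coordinates are extreme. We identify a corner with the set $T$ of coordinates in which it is maximal. For $i,j\notin T$ put

$$\Delta_{ij}r(T)=r(T\cup\{i,j\})-r(T\cup\{i\})-r(T\cup\{j\})+r(T).$$

If $r\in K_\sigma$, then adding an element $k$ to $T$ changes $\Delta_{ij}r(T)$ weakly in the direction $\sigma_{\{i,j,k\}}$. Telescoping twice gives, for every function $r$,

$$r(T)=r(\emptyset)+\sum_{i\in T}\big(r(\{i\})-r(\emptyset)\big)+\sum_{i,j\in T,\ i<j}\Delta_{ij}r\big(T\cap[i-1]\big).\tag{6}$$

Let $L_i$ be the following grid line in direction $i$. For each $j\ne i$, the coordinate $y_j$ is maximal if the order with $\alpha_i=2$, $\alpha_j=1$ has sign $+1$, and minimal otherwise.

**Lemma 5.1.** *If $r\in K_\sigma$ is affine on each $L_i$ and nonnegative at the corners, then $r\ge0$ on $Y$.*

*Proof.* A second divided difference of $r$ in direction $i$, taken at fixed nodes, is monotone in each of the other variables. It is largest on $L_i$, where it is zero. Hence $r$ is concave in each variable separately, and it attains its minimum at a corner. □

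**Theorem 5.1.** *(a) For $d=3$, every pattern has a tabular basis for all sizes.*

*(b) As $d\to\infty$, at least $2^{(1/2-o(1))d^2\log d}$ patterns have a tabular basis for all sizes.*

*Proof.* In each case we give a set $B$ of $N$ cells, independent of the supports, such that every $r\in K_\sigma$ vanishing on $B$ is nonnegative. This suffices. Taking $r=\pm p$ with $p\in V$ shows that $B$ is a basis, and taking $r=c-p$ then shows that it is universal. Our sets contain all the lines $L_i$, so by Lemma 5.1 only the corners need to be checked.

(a) In the $(1,1,1)$-order divided difference on the corners, four corners have positive coefficients and four have negative ones. Each $L_i$ contains one corner of each kind. So there is a corner $v$ outside the three lines whose coefficient has the sign $\sigma_{\{1,2,3\}}$. Let $B$ consist of the three lines and all corners except $v$. Then $|B|=7+\sum(n_i-2)=N$, and the sign condition gives $r(v)\ge0$.

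(b) The corner sets used here are those by which Balogh, Mészáros and Wagner (2018) counted set systems of maximum size and given VC dimension.

Let $W=\{1,\ldots,\lceil d/\log d\rceil\}$ and $P=[d]\setminus W$. For each pair $\{i,j\}\subseteq P$ choose an element $\omega(i,j)\in W$. Give the sign $-1$ to the triples $\{i,j,\omega(i,j)\}$ and to all orders of type $(2,1)$. Give the sign $+1$ to the other triples. Different choices of $\omega$ give different patterns, and their number is

$$|W|^{\binom{|P|}2}=2^{(1/2-o(1))d^2\log d}.$$

All the lines $L_i$ pass through the corner $\emptyset$. Let $B$ consist of these lines, the corners $\{i,j\}\not\subseteq P$, and the corners $\{i,j,\omega(i,j)\}$ for $\{i,j\}\subseteq P$. Then $|B|=N$. Let $r\in K_\sigma$ vanish on $B$.

If $\{i,j\}\subseteq P$, then $\Delta_{ij}r$ is smallest at $\{\omega(i,j)\}$, where it is zero. If $\{i,j\}\not\subseteq P$ and $T\subseteq W\setminus\{i,j\}$, then $\Delta_{ij}r(T)\ge\Delta_{ij}r(\emptyset)=0$, because every triple with at least two elements in $W$ has sign $+1$.

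Since $W$ precedes $P$, these two cases cover every term of the last sum in (6). The other terms of (6) vanish. Hence $r\ge0$ at all corners. □

Explicit bounds remain available for the other patterns if we do not require them to come from a basis.

**Theorem 5.2.** *For every grid and every pattern $\sigma$ there is a linear map $c\mapsto p_c\in V$, depending on at most $4N$ entries of $c$, such that $p_c\le c$ for all $c\in K_\sigma$.*

*Proof.* Put $\xi_i=(y_i-\min Y_i)/(\max Y_i-\min Y_i)$ and $T_{ij}=\{k\ne i,j:\sigma_{\{i,j,k\}}=-1\}$. Let $v_i(y_i)$ be the restriction of $c$ to $L_i$, minus the affine function that agrees with it at the two ends of $L_i$. Define

$$p_c=c(\emptyset)+\sum_i\big(c(\{i\})-c(\emptyset)\big)\xi_i+\sum_{i<j}\Delta_{ij}c(T_{ij})\,\xi_i\xi_j+\sum_iv_i(y_i).$$

This uses at most $1+d+4\binom d2+\sum n_i\le4N$ entries of $c$. The function $c-p_c$ belongs to $K_\sigma$ and is affine on each $L_i$. Since $\Delta_{ij}c$ is smallest at $T_{ij}$, formula (6) shows that $c-p_c\ge0$ at the corners. Lemma 5.1 completes the proof. □

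Thus every pattern admits lower bounds, linear in $c$, both for the optimum value and for the unknown entries of a partially known array. If $\sigma$ is not solvable on $Y$, then by Corollary 2.2 no linear bound on the optimum value is sharp throughout $K_\sigma$ for any strictly feasible $b$.

## 6 Applications and Illustrative Examples

### 6.1 Probabilities of Triple Intersections

Let $E_1,\ldots,E_d$ be events for which all $P(E_i)$ and $P(E_i\cap E_j)$ are given. Each $P(E_i\cap E_j\cap E_k)$ then has a sharp lower and a sharp upper bound. Select one of these two bounds for every triple, and ask whether one distribution attains all the selected bounds. Equivalently, ask whether all coskewnesses of the indicator variables can be extreme in the selected directions at once.

On $\{0,1\}^d$, every member of $K_\sigma(S)$ is a nonnegative multiple of $\sigma_Sy^S$ plus a member of $V$. So Theorem 3.1 applies. For all but $2^{O(d^{5/2}\log^{1/2}d)}$ of the $2^{\binom d3}$ selections, the answer is negative for every strictly feasible choice of the given probabilities.

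### 6.2 Two Examples

**Example 6.1.** A common optimal solution need not project to one. Let $Y=\{0,1\}^4$, let all signs be $+1$, and write the points as $(z,s)$ with $z\in\{0,1\}^3$. Put

$$B=\{(z,0):z\ne111\}\cup\{(z,1):z_1+z_2+z_3\ge2\}.$$

Then $|B|=11=N$. Let $r\in K_\sigma$ vanish on $B$. The sign condition for $\{1,2,3\}$ gives $\gamma=r(111,0)\ge0$.

The other three sign conditions say that $g(z)=r(z,1)-r(z,0)$ is supermodular. It vanishes at the points with exactly two ones, and $g(111)=-\gamma$. Therefore

$$g(100)\ge g(110)+g(101)-g(111)=\gamma ,$$

and similarly $g(010),g(001)\ge\gamma$. Also $g(000)\ge g(100)+g(010)-g(110)\ge2\gamma$. Hence $r\ge0$, and $B$ is a universal basis.

However, the projection of $\mathbf 1_B$ to the first three coordinates is positive at all eight points. It is therefore not optimal for $y_1y_2y_3$ in the three-dimensional problem.

**Example 6.2.** A basis can accommodate arbitrary signs on asymptotically four ninths of the triples. Let $Y=\{0,1\}^d$, and partition $[d]$ into $P$ and $W$ with $|P|=\lfloor2d/3\rfloor$. Assign arbitrary signs $\tau_S$ to the triples $S=\{i,j,w\}$ with $i,j\in P$ and $w\in W$. There are $(\frac49+o(1))\binom d3$ such triples.

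Let $B$ consist of the empty set, the singletons, the pairs not contained in $P$, and the sets

$$\{i,j\}\cup\{w\in W:\tau_{\{i,j,w\}}=-1\},\qquad\{i,j\}\subseteq P .$$

If a multilinear quadratic vanishes on $B$, then evaluating it at these sets in the order listed shows that all its coefficients are zero. So $B$ is a basis.

Let $S=\{i,j,w\}$. If $\tau_S=+1$, then $y^S$ agrees on $B$ with its minorant $0$. If $\tau_S=-1$, then $-y^S$ agrees on $B$ with its minorant $-y_iy_j$. Hence $B$ is dual feasible for all the functions $\tau_Sy^S$. In particular, Theorem 3.1 does not extend to arbitrary families of triples of positive density.

## 7 Conclusions

We have bounded how far the tables of Hou and Prékopa can be continued. Let $T(d)$ be the number of patterns that have a tabular basis for some support sizes. Then

$$\left(\tfrac12-o(1)\right)d^2\log d\ \le\ \log T(d)\ \le\ O\!\left(d^{7/3}\log^{2/3}d\right),$$

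whereas the logarithm of the number of all patterns is $(\frac16+o(1))d^3$. In dimension three every pattern has such a basis, and in high dimension almost none has. On the grids of Corollary 2.1, almost no pattern has a common optimal solution for even one strictly feasible right-hand side.

Three questions remain open. We have not determined the order of $\log T(d)$. Our proof exhibits no specific pattern without a universal basis, and it places the first dimension in which one exists only between 4 and 400. Finally, we have not excluded universal bases that are tailored to one particular very large grid.
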